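# Sharp Worst-Case Rates for Sparse Suboptimal Solutions to Ivanov-, Phillips-, and Miller-Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Constrained regularization techniques are considered for learning with the square loss in reproducing kernel Hilbert spaces. The increase in empirical error caused by using only $n$ kernel units centered at the data is determined, in the worst case over data samples and kernels bounded by 1. For fixed radii and a fixed positive error level, it has order $n^{-1/2}$ under a norm constraint (Ivanov and Miller regularizations) and order $n^{-2/3}$ without one (feasibility in Phillips regularization). Sharp constants are found in both cases, and an exact formula in the second. For the gaussian kernel with inputs on a sphere, in the worst case over the sphere and its dimension, free centers leave the first rate and its constant unchanged. They improve the second from $n^{-2/3}$ to $n^{-1}$, up to logarithmic factors.**

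## 1 Introduction

Let $X$ be a nonempty set, $K$ a positive-semidefinite (psd) kernel on $X$, and $\mathcal H_K(X)$ the associated reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|_K$. For a data sample $z=\{(x_i,y_i)\in X\times\mathbb R: i=1,\dots,m\}$, the empirical error of $f$ is

$$\mathcal E_z(f)=\frac1m\sum_{i=1}^m (f(x_i)-y_i)^2 .$$

We write $K_u=K(u,\cdot)$ and assume throughout that $s_K=\sup_u\sqrt{K(u,u)}\le 1$. For other bounded kernels, one multiplies all the radii below by $s_K$.

Three classical techniques regularize the learning problem through constraints. Ivanov regularization minimizes $\mathcal E_z$ on the ball $B_r=\{f:\|f\|_K\le r\}$. Phillips regularization minimizes the norm on $F_{z,\eta}=\{f:\mathcal E_z(f)\le\eta^2\}$. Miller regularization works on the intersection $G_{z,r,\eta}=B_r\cap F_{z,\eta}$. In general, their optimal solutions involve all the functions in $G_{K_x}=\{K_{x_1},\dots,K_{x_m}\}$.

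Gnecco and Sanguineti (2010) estimated what is lost by a restriction to $\mathrm{span}_nG_{K_x}$, the set of linear combinations of at most $n$ of these functions. For all three techniques, the leading terms of their upper bounds are $n^{-1/2}$ times sample-dependent factors, as against $n^{-1}$ for Tikhonov regularization. They gave no lower bounds. They also left open how much is gained by free centers, that is, by replacing $G_{K_x}$ with $G_K=\{K_u:u\in X\}$.

This letter determines how far such estimates can be improved uniformly over the data. Suppose that $G_{z,r,\eta}$ is nonempty and that the $n$-term function may have norm up to $R\in[r,+\infty]$. We prove that for $n\ge4$, in the worst case over kernels and samples, the least error on $\mathrm{span}_nG_{K_x}$ exceeds $\eta^2$ by an amount between $\Delta_n/13$ and $4\Delta_n$, where

$$\Delta_n=\frac{r^2}{n}+\Big(\frac{\eta r^2}{n}\Big)^{2/3}+\frac rR\cdot\frac{\eta r}{\sqrt n}. \tag{1.1}$$

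So techniques that are equivalent in the whole RKHS have different rates once sparseness is required.

The original contributions are theorems 1 to 5. Theorems 1 and 2 give equation 1.1, the exact limit when $r^2$ and $R^2$ are proportional to $n$, and the sharp constants for Ivanov and Miller regularizations. Theorem 3 solves the case $R=+\infty$ exactly for every $n\ge2$. Theorems 4 and 5 treat free centers, for the gaussian kernel with inputs on a sphere.

As to earlier work, the best uniform bound known to us is $O(r^2/n+\eta r/\sqrt n)$. It follows from the analysis of stochastic gradient descent by Srebro, Sridharan, and Tewari (2010), because each step adds one kernel unit. By equation 1.1, this order is sharp when $R/r$ is bounded, but not when the norm is free. Analyses of the Nyström method (Rudi, Camoriano, & Rosasco, 2015; Li, Jegelka, & Sra, 2016; Musco & Musco, 2017) give spectrum-dependent upper bounds for Tikhonov regularization. Cesa-Bianchi, Mansour, and Shamir (2015) proved lower bounds under budgets on kernel evaluations or on rank. To our knowledge, the exponent $2/3$, the dependence on $R$, and the sharp constants are new. The origins of the proof techniques are indicated where they are used.

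The appendix states the three results from probability and real algebraic geometry on which we rely.

## 2 Comparison of the Constrained Regularization Techniques

One quantity describes the sparse versions of all three techniques. For $0<r<+\infty$, $r\le R\le+\infty$, and $\eta\ge0$, let

$$W_n(r,\eta,R)=\sup\ \min\{\mathcal E_z(f): f\in \mathrm{span}_nG_{K_x},\ \|f\|_K\le R\}.$$

The supremum is over all sets $X$, all psd kernels with $s_K\le1$, and all samples, of any size, for which $G_{z,r,\eta}\ne\emptyset$. The worst samples may depend on $n$. The definition has the following three readings.

- *Ivanov regularization.* If the minimum of $\mathcal E_z$ on $B_r$ is $\eta^2$, then the restriction to $n$ units increases it by at most $W_n(r,\eta,r)-\eta^2$. No smaller bound holds for all samples whose minimum is at most $\eta^2$.
- *Miller regularization.* The enlarged hypothesis set $G_{z,R,\bar\eta}$ meets $\mathrm{span}_nG_{K_x}$ whenever $G_{z,r,\eta}\neq\emptyset$ if and only if $\bar\eta^2\ge W_n(r,\eta,R)$.
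- *Phillips regularization.* Consider the samples whose optimal solution with tolerance $\eta$ has norm at most $r$. The problem with tolerance $\bar\eta$ has an $n$-term feasible point for all of them if and only if $\bar\eta^2\ge W_n(r,\eta,+\infty)$.

Table 1 summarizes the asymptotic results. There, $\varphi=(1+\sqrt5)/2$, and $C(r,R)>0$ is defined in equation 4.3.

**Table 1: Worst-Case Excess over $\eta^2$ as $n\to\infty$, for Fixed $r$, $R$, and $\eta>0$.**

| Technique | Admissible norm | All kernels, centers at the data | Gaussian kernel, inputs on a sphere, free centers |
|---|---|---|---|
| Ivanov | $R=r$ | $2\varphi^{-5/2}\eta r\,n^{-1/2}$ | the same, in the limit of large dimension |
| Miller | $r\le R<+\infty$ | $2\eta\, C(r,R)\,n^{-1/2}$ | the same, in the limit of large dimension |
| Phillips | $R=+\infty$ | $\frac34\eta^{2/3}r^{4/3}n^{-2/3}$ | between $r^2/(16n\ln^2n)$ and $r^2/n$ |

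## 3 Extremal Samples Versus Random Suboptimal Solutions

Let $K[x]$ be the Gram matrix, $A=K[x]/m$, and $b=(y_1,\dots,y_m)^T/\sqrt m$. Then $\operatorname{tr}A\le1$. For $f=m^{-1/2}\sum_iw_iK_{x_i}$, one has

$$\mathcal E_z(f)=\|Aw-b\|_2^2,\qquad \|f\|_K^2=w^TAw. \tag{3.1}$$

Orthogonal projection on $\mathrm{span}\,G_{K_x}$ preserves the values at the data and does not increase the norm. So a nonempty $G_{z,r,\eta}$ always contains an element of this span. If $\operatorname{rank}A\le n$, that element lies in $\mathrm{span}_nG_{K_x}$, and nothing is lost.

Our lower bounds on $W_n$ use equicorrelated Gram matrices. Such matrices are standard hard instances in column subset selection (Deshpande, Rademacher, Vempala, & Wang, 2006; Guruswami & Sinop, 2012).

**Proposition 1 (equicorrelated samples).** *Let $m>n$ and $\kappa,\beta\ge0$, with $\kappa+(m-1)\beta\le1$. On $X=\{1,\dots,m\}$, take*

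$$x_i=i,\qquad K[x]=m\beta I+(\kappa-\beta)\mathbf 1\mathbf 1^T,\qquad y_i=\theta=\eta+r\sqrt\kappa .$$

*Then $K$ is psd, $s_K\le1$, and $G_{z,r,\eta}\neq\emptyset$. Moreover, with $\nu=(m-n)/n$, for every $f\in\mathrm{span}_nG_{K_x}$ there is $u\in\mathbb R$ such that*

$$\mathcal E_z(f)\ge(\theta-\kappa u)^2+\nu\beta^2u^2,\qquad \|f\|_K^2\ge(\kappa+\nu\beta)u^2 .$$

**Proof.** The matrix $A$ has eigenvalue $\kappa$ on $\mathbf e=\mathbf 1/\sqrt m$ and eigenvalue $\beta$ on $\mathbf e^\perp$. The diagonal entries of $K[x]$ equal $\kappa+(m-1)\beta$. Write $w=u\mathbf e+w^\perp$. By equation 3.1,

$$\mathcal E_z(f)=(\theta-\kappa u)^2+\beta^2\|w^\perp\|_2^2,\qquad \|f\|_K^2=\kappa u^2+\beta\|w^\perp\|_2^2 .$$

The choice $w^\perp=0$ and $u=r/\sqrt\kappa$ (or $f=0$, if $\kappa=0$) gives an element of $G_{z,r,\eta}$. If $w$ has at most $n$ nonzero entries, the Cauchy-Schwarz inequality gives $u^2\le(n/m)\|w\|_2^2$, that is, $\|w^\perp\|_2^2\ge\nu u^2$. ∎

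The matching upper bounds need an estimate for the elementary symmetric polynomials $e_k$, with $e_0=1$ and $e_k=0$ for $k<0$. Guruswami and Sinop (2012) bounded the ratio $e_n/e_{n-1}$ through its Schur concavity. Here the ratio is composed with a convex map, so another argument is required. For $s>0$ and $\gamma\ge0$, let

$$\Lambda_\gamma(s)=\sup_{D\in\mathbb N,\ D\ge n}\ \frac{D-n+1}{n}\cdot\frac sD\Big(\frac sD+\gamma\Big).$$

**Proposition 2.** *Let $n\ge2$, and let $\kappa_1,\dots,\kappa_p\ge0$ have sum at most $s$, with at least $n$ of them positive. For $\mu_i=\kappa_i(\kappa_i+\gamma)$, one has $e_n(\mu)/e_{n-1}(\mu)\le\Lambda_\gamma(s)$.*

**Proof.** Denote the ratio by $h$, and set $h=0$ where fewer than $n$ entries are positive. If the $\mu_i$ are arranged in decreasing order, every $n$-subset of indices contains an index $i\ge n$, so $h\le\sum_{i\ge n}\mu_i$. Hence $h$ is continuous on the simplex $\{\kappa_i\ge0,\ \sum_i\kappa_i\le s\}$. Let $h^*>0$ be its maximum, and choose a maximizer with the least value of $\sum_i\kappa_i^2$. The function $F=e_n(\mu)-h^*e_{n-1}(\mu)$ is nonpositive on the simplex and vanishes at this point.

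Suppose that two positive entries, say $\kappa_1$ and $\kappa_2$, differ. With $e'_k=e_k(\mu_3,\dots,\mu_p)$, we have

$$F=c_0+c_1(\mu_1+\mu_2)+c_2\mu_1\mu_2,\qquad c_k=e'_{n-k}-h^*e'_{n-k-1}.$$

If $c_2<0$, Newton's inequalities $e'_{k+1}e'_{k-1}\le (e'_k)^2$ give $c_1\le0$ and then $c_0\le0$, which contradicts $F=0$. Thus $c_2\ge0$.

Keep $\sigma=\kappa_1+\kappa_2$ fixed, and let $\tau=\kappa_1\kappa_2$ vary in $[0,\sigma^2/4]$. Then

$$\mu_1+\mu_2=\sigma^2+\gamma\sigma-2\tau,\qquad \mu_1\mu_2=\tau(\tau+\gamma\sigma+\gamma^2).$$

So $F$ is convex in $\tau$. It is nonpositive and vanishes at an interior point, so it vanishes identically. The value $\tau=\sigma^2/4$ then gives a maximizer with a smaller $\sum_i\kappa_i^2$, a contradiction.

Therefore the maximizer has $D\ge n$ positive entries, all equal to some $\beta\le s/D$, and $h^*=\frac{D-n+1}{n}\beta(\beta+\gamma)$. ∎

Now let $\operatorname{rank}A>n$. For $\gamma\ge0$, put $H=A^2+\gamma A$ and $g=Ab$, so that

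$$\Phi_\gamma(f):=\mathcal E_z(f)+\gamma\|f\|_K^2=\|b\|_2^2-2g^Tw+w^THw .$$

Let $\mathcal S$ be the family of $n$-subsets $S\subset\{1,\dots,m\}$ for which the principal submatrix $H_S$ is nonsingular. This family does not depend on $\gamma$, because $H$ and $A$ are psd with the same null space.

For $S\in\mathcal S$, let $f_{S,\gamma}$ minimize $\Phi_\gamma$ on $\mathrm{span}\{K_{x_i}:i\in S\}$. Its coefficient vector is $H_S^{-1}g_S$. We draw $S$ with probability $\mathbf P_\gamma(S)$ proportional to $\det H_S$, which is volume sampling (Deshpande et al., 2006) for the matrix $H$. Both $f_{S,\gamma}$ and $\mathbf P_\gamma(S)$ are continuous in $\gamma\in[0,+\infty)$.

**Proposition 3.** *Let $\operatorname{rank}A>n\ge2$, $G_{z,r,\eta}\ne\emptyset$, and $\gamma\ge0$. Let $\chi$ be a positive convex function on $[0,1)$ such that*

$$\chi(\kappa)\le1+\frac{\kappa^2}{\gamma\kappa+\Lambda_\gamma(1-\kappa)} .$$

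*Then*

$$\mathbf E_\gamma\,\Phi_\gamma(f_{S,\gamma})\le\sup_{0\le\kappa<1}\frac{(\eta+r\sqrt\kappa)^2}{\chi(\kappa)} .$$

**Proof.** Let $\kappa_j\in[0,1)$ be the eigenvalues of $A$, let $b_j$ be the coordinates of $b$ in an orthonormal eigenbasis, and put $\mu_j=\kappa_j(\kappa_j+\gamma)$. For $S\in\mathcal S$,

$$\det(H_S+g_Sg_S^T)=(1+g_S^TH_S^{-1}g_S)\det H_S .$$

For the other $n$-subsets, both determinants vanish, as $g$ is orthogonal to the null space of $H$. The sum of the principal minors of order $n$ is invariant under orthogonal changes of basis. Computing it in the eigenbasis, we get

$$\mathbf E_\gamma\, g_S^TH_S^{-1}g_S=\sum_j\kappa_j^2b_j^2\,\frac{e_{n-1}(\mu_{-j})}{e_n(\mu)},$$

where $\mu_{-j}$ omits the $j$th entry. This is a finite version of an identity of Belhadji, Bardenet, and Chainais (2020).

We have $e_n(\mu)=\mu_je_{n-1}(\mu_{-j})+e_n(\mu_{-j})$ and $\Phi_\gamma(f_{S,\gamma})=\|b\|_2^2-g_S^TH_S^{-1}g_S$. So proposition 2 yields

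$$\mathbf E_\gamma\Phi_\gamma(f_{S,\gamma})\le\sum_jb_j^2\Big(1-\frac{\kappa_j^2}{\mu_j+\Lambda_\gamma(1-\kappa_j)}\Big)\le b^T\chi(A)^{-1}b=:J .$$

We may assume $b\ne0$. Put $v=\chi(A)^{-1}b$ and $\bar\kappa=v^TAv/\|v\|_2^2$. Since $G_{z,r,\eta}\ne\emptyset$, there is $w$ with $w^TAw\le r^2$ and $\|b-Aw\|_2\le\eta$. Hence

$$J=(b-Aw)^Tv+w^TAv\le(\eta+r\sqrt{\bar\kappa})\,\|v\|_2 .$$

By Jensen's inequality, $J=v^T\chi(A)v\ge\chi(\bar\kappa)\|v\|_2^2$. Dividing the square of the first estimate by the second gives $J\le(\eta+r\sqrt{\bar\kappa})^2/\chi(\bar\kappa)$. ∎

## 4 Estimates for Ivanov- and Miller-Regularized Learning

For $0<\rho\le\bar\rho\le+\infty$ with $\rho$ finite, $t\ge0$, and $q\in[0,1/2]$, define

$$\Psi_{t,q}(\rho,\eta,\bar\rho)=\min_{v\in\mathbb R}\big\{(\eta+\rho\sqrt t-tv)^2+q(1-q)v^2:\ (t+1-q)v^2\le\bar\rho^2\big\},$$

and let $\Psi=\sup_{t,q}\Psi_{t,q}$. Rescaling $v$ shows that these functions are nondecreasing in $\eta$ and homogeneous of degree 2 in $(\rho,\eta,\bar\rho)$. Taking $t=0$ shows that $\Psi\ge\eta^2$.

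The next theorem reduces the worst case over all kernels and samples to this scalar problem.

**Theorem 1.** *Let $r>0$, $r\le R\le+\infty$, $\eta\ge0$, and $n\ge2$. The following hold.*

*i. For every $t\ge0$, $q\in[0,1/2]$, and real $N\ge n+t$,*

$$W_n(r,\eta,R)\ge\Psi_{t,q}\big(r/\sqrt N,\ \eta,\ R/\sqrt N\big).$$

*ii. Let $\Psi^*=\Psi(r/\sqrt{n-1},\eta,R/\sqrt{n-1})$. Then $W_{2n}(r,\eta,R)\le\Psi^*$. Moreover, for $\varepsilon\in(0,1]$ and every integer $n'\ge n+\sqrt{8n\ln(4/\varepsilon)}$,*

$$W_{n'}(r,\eta,R)\le\Psi^*+\varepsilon(\eta+r)^2 .$$

*iii. For fixed $\rho$, $\eta$, and $\bar\rho$, $\ \lim_{n\to\infty}W_n(\rho\sqrt n,\eta,\bar\rho\sqrt n)=\Psi(\rho,\eta,\bar\rho)$.*

**Proof.** (i) For $q>0$, apply proposition 1 with $m=\lceil n/q\rceil$, $\kappa=t/N$, and $\beta=q/N$. Then $\kappa+(m-1)\beta\le(t+n)/N\le1$ and $q\nu\ge1-q$. The substitution $u=Nv$ gives the statement. The case $q=0$ follows by continuity.

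(ii) Fix a sample with $G_{z,r,\eta}\ne\emptyset$. We may assume $\operatorname{rank}A>n$. We first bound the mean of $\Phi_\gamma$. Then we find two nearly coincident supports whose solutions lie on opposite sides of the norm constraint.

*Step 1: the mean.* Put $N=n-1$, $\rho=r/\sqrt N$, and $a=N\gamma$. Let $\ell$ be the maximum of $(1-q)(q+a)$ on $[0,1]$. It is attained at $q_a=\max\{0,(1-a)/2\}\in[0,1/2]$.

For $s\le1$, the term of index $D$ in $\Lambda_\gamma(s)$ equals $(s-q)(q+a)/(nN)$, where $q=Ns/D$. So $\Lambda_\gamma(s)\le\ell/N^2$. Proposition 3 therefore applies with the convex function $\chi=1+t^2/(at+\ell)$, where $t=N\kappa$. Since $at+\ell=q_a(1-q_a)+a(t+1-q_a)$, we have

$$\frac{(\eta+\rho\sqrt t)^2}{\chi}=\min_v\big\{(\eta+\rho\sqrt t-tv)^2+q_a(1-q_a)v^2+a(t+1-q_a)v^2\big\}.$$

If $R=+\infty$, we take $\gamma=0$ and obtain $W_n\le\Psi^*$. Otherwise, inserting the minimizer that defines $\Psi_{t,q_a}$ gives

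$$\mathbf E_\gamma\Phi_\gamma(f_{S,\gamma})\le\Psi^*+\gamma R^2\qquad\text{for all }\gamma\ge0. \tag{4.1}$$

*Step 2: the choice of $\gamma$.* Let $Y=(\eta+r)^2$. As $s_K\le1$, we have $0\le\Phi_\gamma(f_{S,\gamma})\le\mathcal E_z(0)\le Y$. Call $S\in\mathcal S$ good if

$$\Phi_\gamma(f_{S,\gamma})\le\Psi^*+\gamma R^2+\varepsilon Y .$$

By equation 4.1 and Markov's inequality, the good sets have probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Let $\mathcal S^-_\gamma$ and $\mathcal S_\gamma^+$ consist of the good sets with $\|f_{S,\gamma}\|_K\le R$ and $\|f_{S,\gamma}\|_K\ge R$, respectively. Put

$$I^\pm=\{\gamma\ge0:\mathbf P_\gamma(\mathcal S_\gamma^\pm)\ge\varepsilon/4\}.$$

These two sets cover $[0,+\infty)$. They are closed, because $\mathcal S$ is finite, $\mathbf P_\gamma$ is continuous, and membership in $\mathcal S_\gamma^\pm$ is a closed condition on $\gamma$. The set $I^-$ contains all large $\gamma$, since $\gamma\|f_{S,\gamma}\|_K^2\le Y$.

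If $0\in I^-$, then some $f_{S,0}$ has norm at most $R$ and error at most $\Psi^*+\varepsilon Y$, and step 3 is not needed. Otherwise $0\in I^+$, and by connectedness there is $\gamma\in I^-\cap I^+$.

*Step 3: merging two supports.* For this $\gamma$, let $F(S)$ be the least value of $|S\triangle S'|$ over $S'\in\mathcal S_\gamma^-$. Put $L=\sqrt{8n\ln(4/\varepsilon)}$. Since $F=0$ with probability at least $\varepsilon/4$, theorem 6 applied to $-F$ gives $\mathbf E_\gamma F\le L$. Applied to $F$, it gives $\min_{\mathcal S_\gamma^+}F\le\mathbf E_\gamma F+L\le2L$. So there are $S^\pm\in\mathcal S_\gamma^\pm$ with

$$|S^+\cup S^-|\le n+\min\{L,n\}.$$

The segment joining $f_{S^-,\gamma}$ and $f_{S^+,\gamma}$ contains a function $f$ of norm $R$, which uses only the units in $S^+\cup S^-$. By convexity, $\Phi_\gamma(f)\le\Psi^*+\gamma R^2+\varepsilon Y$, that is, $\mathcal E_z(f)\le\Psi^*+\varepsilon Y$. This proves the bound on $W_{n'}$. Letting $\varepsilon\to0$ proves the one on $W_{2n}$.

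(iii) Let $k=n-\lceil\sqrt{8n\ln(4n^2)}\rceil$, so that $k/n\to1$. For large $n$, item ii with $k$ in place of $n$ and $\varepsilon=n^{-2}$ gives

$$W_n(r,\eta,R)\le\Psi\big(r/\sqrt{k-1},\eta,R/\sqrt{k-1}\big)+(\eta+r)^2/n^2. \tag{4.2}$$

Take $r=\rho\sqrt n$ and $R=\bar\rho\sqrt n$. By item i, equation 4.2, monotonicity, and homogeneity, for all $t$ and $q$,

$$\frac{n}{n+t}\Psi_{t,q}(\rho,\eta,\bar\rho)\le W_n\le\frac n{k-1}\Psi(\rho,\eta,\bar\rho)+o(1).\qquad∎$$

To state the resulting rates, let

$$C(r,R)=\sup_{t\ge0}\Big(r\sqrt t-\frac{Rt}{\sqrt{1+t}}\Big),\qquad C(r,+\infty)=0. \tag{4.3}$$

**Theorem 2.** *Let $r>0$, $r\le R\le+\infty$, and $\eta\ge0$. The following hold.*

*i. For every $n\ge4$, with $\Delta_n$ as in equation 1.1,*

$$\Delta_n/13\le W_n(r,\eta,R)-\eta^2\le4\Delta_n .$$

*ii. If $R<+\infty$ and $\eta>0$, then*

$$\lim_{n\to\infty}\sqrt n\,\big(W_n(r,\eta,R)-\eta^2\big)=2\eta\,C(r,R)>0 .$$

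*For Ivanov regularization, the limit is $2\varphi^{-5/2}\eta r\approx0.6006\,\eta r$.*

**Proof.** We start with two estimates used in both items. For finite $R$, put $s=\sqrt{t/(1+t)}$ and $x=Rs/r$. The expression in equation 4.3 equals

$$\frac{r^2}{R}\cdot\frac{x(1-x)}{\sqrt{1-s^2}} .$$

It is positive exactly when $0<x<1$. Also $s\le x$, with equality if $R=r$. The maximum of $x\sqrt{(1-x)/(1+x)}$ on $[0,1]$ is $\varphi^{-5/2}$, attained at $x=1/\varphi$. Hence

$$0<C(r,R)\le\varphi^{-5/2}r^2/R<r^2/(3R),\qquad C(r,r)=\varphi^{-5/2}r .$$

Next, for $v_0\in(0,+\infty]$, the number $v=\min\{\rho/\sqrt t,\ \bar\rho/\sqrt{1+t},\ v_0\}$ is admissible in $\Psi_{t,q}$ whenever it is finite. It satisfies

$$0\le\rho\sqrt t-tv\le\delta:=\max\{C(\rho,\bar\rho),\ \rho^2/(4v_0)\}.$$

Therefore

$$\Psi(\rho,\eta,\bar\rho)-\eta^2\le2\eta\delta+\delta^2+\tfrac14\min\{v_0,\bar\rho\}^2. \tag{4.4}$$

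(i) Let $\Delta=\rho^2+(\eta\rho^2)^{2/3}+\eta\rho^2/\bar\rho$. With $v_0=\max\{\rho,(\eta\rho^2)^{1/3}\}$, we have $\delta\le\rho/3$, and equation 4.4 gives

$$\Psi-\eta^2\le\tfrac23\,\eta\rho^2/\bar\rho+\tfrac34(\eta\rho^2)^{2/3}+\tfrac{13}{36}\rho^2\le\tfrac34\Delta .$$

Apply the bound on $W_{2n}$ in theorem 1(ii) with $\lfloor n/2\rfloor$ in place of $n$. Since $\lfloor n/2\rfloor-1\ge n/5$, the upper bound follows.

For the lower bound, use theorem 1(i) with $N=n+1/4$, $\rho=r/\sqrt N$, and $\bar\rho=R/\sqrt N$. Write $E=W_n-\eta^2$. Taking $q=1/2$ and dropping the constraint on $v$, we get

$$E\ge\frac{2\eta\rho\sqrt t+\rho^2t-4\eta^2t^2}{1+4t^2}\qquad(0\le t\le1/4).$$

If $\eta\ge\rho$, the choice $t=\frac14(\rho/\eta)^{2/3}$ gives $E\ge\frac35(\eta\rho^2)^{2/3}$. If $\eta\le\rho$, the choice $t=1/4$ gives $E\ge\rho^2/5$. In both cases, $5E\ge\max\{\rho^2,(\eta\rho^2)^{2/3}\}$.

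For finite $\bar\rho$, take $q=0$ and $t=\rho^2/(4\bar\rho^2)$. Every admissible $v$ has $|v|\le\bar\rho$, so $\rho\sqrt t-tv\ge\rho^2/(4\bar\rho)$ and $2E\ge\eta\rho^2/\bar\rho$. Altogether, $12E\ge\Delta\ge\frac{16}{17}\Delta_n$.

(ii) Equation 4.2 and equation 4.4 with $v_0=+\infty$ give

$$W_n-\eta^2\le 2\eta\,C(r,R)/\sqrt{k-1}+O(1/n).$$

Conversely, take any $t$ for which the expression in equation 4.3 is positive. Theorem 1(i) with $q=0$ gives

$$W_n\ge\Big(\eta+\frac{r\sqrt t-Rt/\sqrt{1+t}}{\sqrt{n+t}}\Big)^2 .$$

Let $n\to\infty$, and then take the supremum over $t$. ∎

**Remark 1.** Uniformly over the data, the order $n^{-1/2}$ in equations 5.3 and 6.7 of Gnecco and Sanguineti (2010) cannot be improved. Enlarging the ball by a fixed factor changes only the constant. Their estimates also contain sample-dependent factors, such as covering radii, so they can be smaller than ours for particular samples.

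## 5 Estimates for Phillips-Regularized Learning

Without a norm constraint, the worst case can be computed exactly.

**Theorem 3.** *Let $r>0$ and $\eta\ge0$. The following hold.*

*i. For every $n\ge2$,*

$$W_n(r,\eta,+\infty)=\max_{0\le\kappa<1}\ \frac{(\eta+r\sqrt\kappa)^2}{1+4n(n-1)\kappa^2/(1-\kappa)^2}\ >\ \eta^2 .$$

*This value is attained by a positive-definite kernel and a sample with $2n-1$ distinct inputs and constant outputs.*

*ii. If $\eta>0$, then*

$$\lim_{n\to\infty}n^{2/3}\big(W_n(r,\eta,+\infty)-\eta^2\big)=\tfrac34\,\eta^{2/3}r^{4/3}.$$

*iii. For $\varepsilon>0$, the least $n\ge1$ with $W_n(r,\eta,+\infty)\le\eta^2+\varepsilon$ is, within absolute constant factors,*

$$1+\frac{r^2}{\varepsilon}+\frac{\eta r^2}{\varepsilon^{3/2}} .$$

**Proof.** (i) The function $(D-n+1)/D^2$ is largest at $D=2n-2$. So

$$\Lambda_0(1-\kappa)=\frac{(1-\kappa)^2}{4n(n-1)} .$$

The denominator in the statement is thus $1+\kappa^2/\Lambda_0(1-\kappa)$, which is convex. Proposition 3 with $\gamma=0$ gives the upper bound when $\operatorname{rank}A>n$. For smaller rank, the error is at most $\eta^2$, the value at $\kappa=0$.

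Conversely, apply proposition 1 with $m=2n-1$ and $\beta=(1-\kappa)/(2n-2)$. Then $\nu\beta^2=\Lambda_0(1-\kappa)$, and

$$\min_u\big\{(\theta-\kappa u)^2+\nu\beta^2u^2\big\}=\frac{\theta^2}{1+\kappa^2/\Lambda_0(1-\kappa)} .$$

This ratio exceeds $\eta^2$ for small $\kappa>0$ and tends to $0$ as $\kappa\to1$. So its maximum is attained in $(0,1)$, where the Gram matrix is positive definite.

(ii) With $\zeta=4n(n-1)\kappa^2/(1-\kappa)^2$, the excess over $\eta^2$ is

$$\frac{2\eta r\sqrt\kappa+r^2\kappa-\eta^2\zeta}{1+\zeta}.$$

It is positive only if $4n(n-1)\eta^2\kappa^{3/2}\le2\eta r+r^2$. So we may write $\kappa=\tau n^{-4/3}$, with $\tau$ in a fixed bounded interval. There, $n^{2/3}$ times the excess converges uniformly to $2\eta r\sqrt\tau-4\eta^2\tau^2$. The maximum of this limit is $\frac34\eta^{2/3}r^{4/3}$, attained at $\tau=\frac14(r/\eta)^{2/3}$.

(iii) This follows from theorem 2(i) with $R=+\infty$, as $W_n$ is nonincreasing in $n$. ∎

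**Remark 2.** Theorem 3 relates to the earlier estimates as follows.

- Bounds of order $n^{-1/2}$ ask for about $\varepsilon^{-2}$ units. For fixed $r,\eta>0$, the worst case requires about $\varepsilon^{-3/2}$.
- The gain is paid for in norm. By equation 1.1, the order $n^{-2/3}$ is reached if and only if $R$ grows at least like $n^{1/6}$.
- Section 6.4 of Gnecco and Sanguineti (2010) asserts that their set $A_\eta$ is nonempty for positive-definite kernels and distinct inputs. This would imply $F_{z,\eta}\cap\mathrm{span}_nG_{K_x}\ne\emptyset$. By item i, the assertion needs a further hypothesis.

## 6 On Gaussian Units with Free Centers

Let $X$ be a Euclidean space and $K$ the gaussian kernel. Its width can be changed by rescaling the inputs, so we take $K(u,v)=e^{-\pi\|u-v\|_2^2}$ unless stated otherwise. The centers in $\mathrm{span}_nG_K$ range over the whole space, and the coefficients may have either sign.

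### 6.1 Ivanov and Miller Regularizations

The following inequality drives the lower bound. Its rank argument is related to the Schur product technique of Vybíral (2020) and Krieg and Vybíral (2023); see Xun (2026) for rank bounds with free inducing points. The additional step is a splitting of frequencies, which makes the terms $1/V$ and $1/n$ add up. The result is an analog, for signed weights, of the high-dimensional energy bound of Cohn and de Courcy-Ireland (2018).

**Proposition 4.** *Let $Q\subset\mathbb R^d$ have volume $V\in(0,+\infty)$, and let $\epsilon_d=(8/9)^{d/4}$. For every $f\in\mathrm{span}_nG_K$,*

$$\Big(\frac1V+\frac1n\Big)\Big(\int_Qf\Big)^2\le\Big[\big(1+\epsilon_d\sqrt{V/n}\big)^2+\epsilon_d\Big]\,\|f\|_K^2 .$$

**Proof.** Let $f=\sum_{j=1}^nc_jK_{u_j}$ with $\|f\|_K=1$, and put $c(\omega)=\sum_jc_je^{-2\pi i\omega\cdot u_j}$. The Fourier transform of $f$ is $\hat f=e^{-\pi\|\omega\|_2^2}c$, and $\int e^{-\pi\|\omega\|_2^2}|c|^2=1$. In particular, $\|f\|_{L^2}\le1$.

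Let $g(\xi)=2^{d/2}e^{-2\pi\|\xi\|_2^2}$. Both $g$ and $g^2$ are probability densities, and $\hat g(\omega)^2=e^{-\pi\|\omega\|_2^2}$. For the ball $B=\{g\ge1\}$, put

$$p_k(\omega)=\int_Bg(\xi-\omega/2)^k\,d\xi,\qquad k=1,2 .$$

Then

$$p_1(0)+1-p_2(0)=\int\min\{g,g^2\}\le\int g^{3/2}=\epsilon_d .$$

As $B$ is a superlevel set of $g$, we have $p_1(\omega)\le p_1(0)\le\epsilon_d$. As $B$ is symmetric,

$$p_2(\omega)=e^{-\pi\|\omega\|_2^2}\int_Bg(\xi)^2\cosh(4\pi\xi\cdot\omega)\,d\xi\ge(1-\epsilon_d)e^{-\pi\|\omega\|_2^2}.$$

The integral kernel $\mathcal A(\xi,\xi')=2^{d/2}e^{-\pi\|\xi\|_2^2-\pi\|\xi'\|_2^2}c(\xi-\xi')$ has rank at most $n$, and

$$\mathcal A(\xi,\xi-\omega)=g(\xi-\omega/2)\,\hat g(\omega)\,c(\omega).$$

Let $\mathcal A_0=\mathbf 1_B(\xi)\mathcal A$ and $\mathcal A_1=\mathcal A-\mathcal A_0$, with Hilbert-Schmidt norms $a_0$ and $a_1$. Both have rank at most $n$, and $a_0^2+a_1^2=1$. Moreover,

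$$a_0^2=\int p_2\,\hat g^2|c|^2\ge(1-\epsilon_d)\|f\|_{L^2}^2 .$$

Hence

$$\frac1V\Big(\int_Qf\Big)^2\le\|f\|_{L^2}^2\le a_0^2+\epsilon_d. \tag{6.1}$$

Write a singular value decomposition $\mathcal A_1(\xi,\xi')=\sum_{j\le n}s_j\hat\phi_j(\xi)\overline{\hat\psi_j(\xi')}$, with $\phi_j$ and $\psi_j$ of unit norm in $L^2$. The function $h=\sum_js_j\phi_j\overline{\psi_j}$ satisfies $\|h\|_{L^1}\le\sum_js_j\le\sqrt n\,a_1$ and

$$\hat h(\omega)=\int\mathcal A_1(\xi,\xi-\omega)\,d\xi=(1-p_1(\omega))\,\hat g(\omega)\,c(\omega).$$

So $f_1=g*h$ has $\|f_1\|_{L^1}\le\sqrt n\,a_1$ and $\hat f_1=(1-p_1)\hat f$. Thus $\|f-f_1\|_{L^2}\le\epsilon_d$, and

$$\frac1n\Big(\int_Qf\Big)^2\le\big(a_1+\epsilon_d\sqrt{V/n}\big)^2 .$$

Add this to equation 6.1, and use $a_0^2+a_1^2=1$ and $a_1\le1$. ∎

**Theorem 4.** *Let $K$ be the gaussian kernel, $0<r\le R<+\infty$, and $\eta,\delta>0$. There is a dimension in which, for all sufficiently large $n$, some sample with inputs on a sphere and constant outputs satisfies $G_{z,r,\eta}\ne\emptyset$ and*

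$$\inf_{f\in B_R\cap\,\mathrm{span}_nG_K}\mathcal E_z(f)\ge\eta^2+\frac{2\eta\,C(r,R)-\delta}{\sqrt n}.$$

**Proof.** Fix $t>0$ and $d$, and put $\Gamma=(1+\epsilon_d/\sqrt t)^2+\epsilon_d$. We work in $\mathbb R^{d+1}$. Let $Q$ be a cube of volume $V=n/t$ in the hyperplane $\mathbb R^d$, and let $T=V^{-1}\int_QK_x\,dx$. Then $0\le T\le1/V$, and $\|T\|_K^2=(1+o(1))/V$ as $n\to\infty$.

The restriction of $f\in\mathrm{span}_nG_K$ to the hyperplane is an $n$-term gaussian sum on $\mathbb R^d$. Its RKHS norm is at most $\|f\|_K$ (Aronszajn, 1950). So proposition 4 gives

$$|\langle f,T\rangle_K|\le\frac{\sqrt\Gamma\,t}{\sqrt{n(1+t)}}\,\|f\|_K .$$

Take a fine regular grid in $Q$, and lift it to a large sphere tangent to the hyperplane. Since $x\mapsto K_x$ is uniformly continuous, the resulting inputs can be chosen so that $T_m=\frac1m\sum_iK_{x_i}$ satisfies $\|T_m-T\|_K\le1/n$.

The function $f^*=rT_m/\|T_m\|_K$ is uniformly $O(n^{-1/2})$. Its values on the sample have mean $r\|T_m\|_K$ and variance $\varsigma^2=O(1/n)$. Set all outputs equal to

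$$\theta=r\|T_m\|_K+\sqrt{\eta^2-\varsigma^2}.$$

Then $f^*\in G_{z,r,\eta}$. For $f\in B_R\cap\mathrm{span}_nG_K$, Jensen's inequality gives, uniformly in $f$,

$$\mathcal E_z(f)\ge\big(\theta-\langle f,T_m\rangle_K\big)^2\ge\eta^2+\frac{2\eta}{\sqrt n}\Big(r\sqrt t-\frac{\sqrt\Gamma\,Rt}{\sqrt{1+t}}-o(1)\Big).$$

Choose $t$ nearly optimal in equation 4.3, and then $d$ so large that $\Gamma$ is close enough to $1$. ∎

So the constant of theorem 2(ii) remains optimal even for the gaussian kernel with free centers.

### 6.2 Phillips Regularization

Here free centers change the exponent. Item i below uses positive random features (Choromanski et al., 2021) with importance sampling (compare Bach, 2017). Item ii uses a standard counting argument (see Maiorov, 1999).

**Theorem 5.** *Let $K$ be the gaussian kernel and $r,\eta>0$. Call a sample admissible if its inputs lie on a sphere, of any radius and dimension, and $G_{z,r,\eta}\ne\emptyset$. The following hold.*

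*i. For every admissible sample and every $n\ge1$, some $f\in\mathrm{span}_nG_K$ satisfies $\mathcal E_z(f)\le\eta^2+r^2/n$.*

*ii. For all sufficiently large $n$, there is an admissible sample on which every $f\in\mathrm{span}_nG_K$ satisfies $\mathcal E_z(f)\ge\eta^2+r^2/(16n\ln^2n)$.*

*iii. For all sufficiently large $n$, there is an admissible sample in dimension $O(n\ln n)$, with $|y_i|\le2\eta$, on which every $f\in\mathrm{span}_nG_{K_x}$ satisfies*

$$\mathcal E_z(f)\ge\eta^2+c\,\eta^{2/3}r^{4/3}\,n^{-2/3}(\ln n)^{-1/3},$$

*where $c>0$ is an absolute constant.*

**Proof.** (i) Center the sphere at the origin, and let $g$ be as in the proof of proposition 4. Then $K(x,x')=\int g(x-u)g(x'-u)\,du$. By the identity

$$2\|x-u\|_2^2=\|x-2u\|_2^2+\|x\|_2^2-2\|u\|_2^2,$$

the function $g(\cdot-u)$ coincides on the sphere with a multiple of $K_{2u}$.

Take $f^*=\sum_ic_iK_{x_i}\in G_{z,r,\eta}$, and put $\alpha(u)=\sum_ic_ig(x_i-u)$. Then $\|\alpha\|_{L^2}=\|f^*\|_K\le r$. Draw $u$ from the density $p(u)=\frac1m\sum_ig(x_i-u)^2$, and let $F_u=\alpha(u)g(\cdot-u)/p(u)$. We have

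$$\mathbf E\,F_u(x_i)=f^*(x_i),\qquad \mathbf E\,\frac1m\sum_iF_u(x_i)^2=\|\alpha\|_{L^2}^2\le r^2 .$$

So the average of $n$ independent copies of $F_u$ has expected empirical error at most $\mathcal E_z(f^*)+r^2/n$. On the sphere, this average agrees with an element of $\mathrm{span}_nG_K$.

(ii) Choose $d$ with $n\ln^2n\le M=2^d<2n\ln^2n$. The points of $\{0,h\}^d$ lie on a sphere. For large $h$, their Gram matrix has all its eigenvalues at least $1/2$.

At these points, the values of $f\in\mathrm{span}_nG_K$ are polynomials of degree at most $d+1$ in $n(d+1)$ parameters. By theorem 8, they produce at most $(8eM/n)^{n(d+1)}=e^{o(M)}$ sign vectors. A uniformly random $\sigma\in\{\pm1\}^M$ differs from a given sign vector in fewer than $M/4$ places with probability at most $e^{-M/8}$. So for large $n$, some $\sigma$ differs from each of them in at least $M/4$ places.

Let $\tau=r/\sqrt{2M}$. The minimum-norm interpolant of $\tau\sigma$ has norm at most $r$. Use each point twice, with outputs $\tau\sigma_i\pm\eta$. The sample is admissible, and every $f\in\mathrm{span}_nG_K$ has $\mathcal E_z(f)\ge\eta^2+\tau^2/4$.

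(iii) Take $K(u,v)=e^{-\|u-v\|_2^2/2}$, which equals $e^{u\cdot v-1}$ on the unit sphere. For a large absolute constant $C_0$, let

$$d=\lceil C_0n\ln n\rceil,\qquad M=\lceil(8\eta nd/r)^{2/3}\rceil .$$

Then $M/d\to\infty$ and $Mn^{-3/2}\to0$. Let $U$ be a $d\times M$ matrix with independent, uniformly distributed entries $\pm d^{-1/2}$, and let $u_1,\dots,u_M$ be its columns. With probability tending to 1, the following hold:

- $|u_i\cdot u_j|\le n^{-1/2}$ for all $i\ne j$, by Hoeffding's inequality and a union bound.
- $\|Uw\|_2\ge\frac12\|w\|_2$ for every $w$ with at most $n$ nonzero entries, by theorem 7 and a union bound over at most $n^{2n}$ supports.
- $\|U^Tv\|_2\ge\frac12\sqrt{M/d}\,\|v\|_2$ for every $v\in\mathbb R^d$, by theorem 7 applied to $\sqrt{d/M}\,U^T$.

Fix such a matrix. Let $\Sigma_{ij}=\sinh(u_i\cdot u_j)$ and $s_0=\sinh1-1=0.1752\ldots$. Since $|\sinh x-x|\le|x|^3$ on $[-1,1]$,

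$$\Sigma=U^TU+s_0I+E,$$

where $E$ is symmetric and its absolute row sums are at most $Mn^{-3/2}=o(1)$.

An extreme point of $\ker U\cap[-1,1]^M$ has at least $M-d$ coordinates equal to $\pm1$. Rescaling it gives $\sigma\in\ker U$ with $\|\sigma\|_2^2=M$ and $\|\sigma\|_\infty\le1+o(1)$. Consequently,

$$\|\Sigma\sigma-s_0\sigma\|_\infty=o(1). \tag{6.2}$$

Define $\theta>0$ by $\theta^2=\eta^2+\eta r/(2\sqrt M)$. The sample consists of the $2M$ pairs $(u_i,\theta\sigma_i)$ and $(-u_i,-\theta\sigma_i)$.

To check admissibility, let $f_0=\frac12\sum_j\sigma_j(K_{u_j}-K_{-u_j})$. This function is odd, with $f_0(u_i)=(\Sigma\sigma)_i/e$ and $\|f_0\|_K^2=\sigma^T\Sigma\sigma/e$. By equation 6.2, the function $f^*=rf_0/\|f_0\|_K$ satisfies $f^*(u_i)=r\sqrt{s_0/(eM)}\,(\sigma_i+o(1))$, uniformly in $i$. Hence

$$\mathcal E_z(f^*)=\theta^2-\big(2\sqrt{s_0/e}+o(1)\big)\frac{\theta r}{\sqrt M}.$$

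As $s_0/e>1/16$, this is at most $\eta^2$ for large $n$.

Now let $f\in\mathrm{span}_nG_{K_x}$. Replacing $f$ with its odd part does not increase the empirical error. The values of the odd part at $u_1,\dots,u_M$ form a vector $\Sigma w$, where $w$ has at most $n$ nonzero entries. For large $n$,

$$|\sigma^T\Sigma w|\le\|\Sigma\sigma\|_\infty\|w\|_1\le\tfrac15\sqrt n\,\|w\|_2,$$

$$\|\Sigma w\|_2\ge\big(\tfrac14\sqrt{M/d}-1\big)\|w\|_2\ge\tfrac15\sqrt{M/d}\,\|w\|_2 .$$

So, unless $w=0$, the squared cosine of the angle between $\Sigma w$ and $\sigma$ is at most $nd/M^2$. Using $\theta^2\le2\eta^2$ and the choice of $M$, we obtain in every case

$$\mathcal E_z(f)\ge\theta^2\Big(1-\frac{nd}{M^2}\Big)\ge\eta^2+\frac{\eta r}{2\sqrt M}-\frac{2\eta^2nd}{M^2}\ge\eta^2+\frac{\eta r}{4\sqrt M}.$$

Substituting the values of $M$ and $d$ completes the proof. ∎

**Remark 3.** By theorems 3(ii) and 5, for the gaussian kernel on spheres of unrestricted dimension, the worst-case exponent is $2/3$ with centers at the data and $1$ with free centers. We have not determined the exact logarithmic factors. We also do not know whether theorem 5(i) holds for inputs that do not lie on a sphere.

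## Appendix: Concentration and Counting Bounds

Volume sampling is a homogeneous strongly Rayleigh measure (Borcea, Brändén, & Liggett, 2009; see Anari, Oveis Gharan, & Rezaei, 2016, section 1.1). So the following is a special case of Pemantle and Peres (2014, proposition 2.2 and theorem 3.1).

**Theorem 6.** *Let $H$ be a psd $m\times m$ matrix of rank at least $n$. Draw an $n$-subset $S$ with probability proportional to $\det H_S$. If a real function $F$ on the subsets of $\{1,\dots,m\}$ satisfies $|F(S)-F(S')|\le|S\triangle S'|$, then for every $a\ge0$,*

$$\mathbf P\{F-\mathbf EF\ge a\}\le e^{-a^2/(8n)} .$$

The next statement is lemma 5.1 of Baraniuk, Davenport, DeVore, and Wakin (2008), with $\delta=1/2$.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $k<p$, and let $U$ be a $p\times k$ matrix with independent, uniformly distributed entries $\pm p^{-1/2}$. With probability at least $1-2\cdot24^ke^{-c_0p}$, one has $\|Uw\|_2\ge\frac12\|w\|_2$ for all $w\in\mathbb R^k$.*

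The last statement is the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995).

**Theorem 8.** *Let $M\ge k$. Then $M$ real polynomials of degree at most $D\ge1$ in $k$ variables produce at most $(8eDM/k)^k$ sign vectors in $\{-1,0,1\}^M$.*

## References

Anari, N., Oveis Gharan, S., & Rezaei, A. (2016). Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In *Proc. COLT*.

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc., 68*, 337–404.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res., 18*.

Baraniuk, R., Davenport, M., DeVore, R., & Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx., 28*, 253–263.

Belhadji, A., Bardenet, R., & Chainais, P. (2020). Kernel interpolation with continuous volume sampling. In *Proc. ICML*.

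Borcea, J., Brändén, P., & Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc., 22*, 521–567.

Cesa-Bianchi, N., Mansour, Y., & Shamir, O. (2015). On the complexity of learning with kernels. In *Proc. COLT*.

Choromanski, K., et al. (2021). Rethinking attention with Performers. In *Proc. ICLR*.

Cohn, H., & de Courcy-Ireland, M. (2018). The Gaussian core model in high dimensions. *Duke Math. J., 167*, 2417–2455.

Deshpande, A., Rademacher, L., Vempala, S., & Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. In *Proc. SODA* (pp. 1117–1126).

Gnecco, G., & Sanguineti, M. (2010). Regularization techniques and suboptimal solutions to optimization problems in learning from data. *Neural Computation, 22*, 793–829.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning, 18*, 131–148.

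Guruswami, V., & Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *Proc. SODA* (pp. 1207–1214).

Krieg, D., & Vybíral, J. (2023). *New lower bounds for the integration of periodic functions.* arXiv:2302.02639.

Li, C., Jegelka, S., & Sra, S. (2016). Fast DPP sampling for Nyström with application to kernel methods. In *Proc. ICML*.

Maiorov, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory, 99*, 68–94.

Musco, C., & Musco, C. (2017). Recursive sampling for the Nyström method. In *Advances in Neural Information Processing Systems, 30*.

Pemantle, R., & Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput., 23*, 140–160.

Rudi, A., Camoriano, R., & Rosasco, L. (2015). Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems, 28*.

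Srebro, N., Sridharan, K., & Tewari, A. (2010). Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems, 23*.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math., 368*, 107140.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc., 133*, 167–178.

Xun, H. (2026). *Spectral and directional approximation in sparse variational Gaussian processes.* arXiv:2612.24419.
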